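# Sequential Learning of Pure Additive Models: What It Costs and When It Is Exact

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Additive models with interactions are often trained one order at a time. For pure components, this sequential learning is known to be optimal when the features are independent, and to be sub-optimal in general. We determine how much it loses. For numerical features with a smooth positive density, its worst-case relative excess risk is $D^{2+o(1)}$, where $D$ is an explicit function of the low-dimensional marginals. The loss vanishes exactly when these marginals come from a *matching law*, in which each value of a feature depends on at most one other feature. For arbitrary mixtures of numerical and categorical features, we classify the distributions with zero loss, up to categorical pieces with at most four features. All results hold for every interaction order.

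**KEYWORDS.** Generalized Additive Model; Pureness; Sequential Learning; Functional ANOVA; Rigidity

**Table 1: Sequential learning of a pure model of order $k$**

| Features | Comparison with joint learning | Source |
|---|---|---|
| Independent | No loss | [14] |
| Numerical, continuous density | No loss iff $D_k=0$ | Theorem 3.2 |
| Numerical, $C^r$ density | Loss between $cD_k^{2+O(1/r)}$ and $CD_k^2$ | Theorem 3.2 |
| Numerical and categorical | No loss iff the marginals on $2k-1$ features are built from matchings, chains, urns, books and small exceptions | Theorems 3.1, 3.3 |

## 1 INTRODUCTION

A common way to train an additive model with interactions is to fit the main effects, freeze them, and fit the interactions to the residual. GA$^2$M [11] works this way, and so do the first stages of GAMI-Net [15]. Sun et al. [14] introduced pureGAM, in which each component is orthogonal to all functions of fewer of its own variables. They pointed out that a pure interaction $f_{12}$ can still correlate with a main effect $f_3$. Sequential learning can therefore miss the optimum, and they train all components jointly.

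This leaves open which dependent distributions require joint learning, and how much it gains. We answer both questions at the population level.

**Locality.** Sequential learning up to order $k$ is optimal exactly when, among any $2k-1$ features, the conditional density of each one is an additive function of the others.

**Cost.** For numerical features, the loss is governed by an explicit defect $D_k$. Its first term is the overlap between the dependence of one feature on a second and its dependence on a third. One might expect higher-order dependence to be able to cancel this overlap, and for categorical features it can. For smooth numerical features it cannot, even approximately.

**Rigidity.** For numerical features, the loss vanishes only for matching laws. If the density is also analytic, each feature is pairwise independent of all the others but at most one.

**Unification.** Categorical features bring three further infinite families: Ising chains, Pólya urns, and a family that we call *books*.

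Our contributions are:

1. a local criterion for optimality at every order (Theorem 3.1);
2. two-sided bounds on the loss for numerical features, with an exact description of when it vanishes (Theorem 3.2);
3. a structure theorem for mixed features with any numbers of categories (Theorem 3.3).

## 2 RELATED WORK

**Pureness.** Hierarchical orthogonality goes back to Stone [13] and Hooker [9]. Il Idrissi et al. [10] give other conditions for existence and uniqueness of the decomposition. Ferrere et al. [6] study its stability constant, which equals one exactly when all component spaces are mutually orthogonal. Sequential learning needs only orthogonality between different orders. The closest discussion we know is [14, Section 3.5.2].

**Exchangeable sequences.** Peccati [12] studied orthogonality between orders for symmetric statistics and proved it for Pólya urns. El-Dakkak and Peccati [4] showed that urns and i.i.d. sequences are the only non-deterministic binary exchangeable examples. El-Dakkak, Peccati and Prünster [5] gave further examples on larger alphabets, which are lifted urns in our terminology. We assume no symmetry, and we allow continuous features.

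**Additive conditionals.** Compatibility of conditional distributions is a classical subject [1]. The linear conditionals of the Ising chain underlie Glauber's solution of its dynamics [7]. The analogous linear dynamics on the square lattice is not reversible [8]. Chains and urns are thus known examples. What is new here is the quantitative theory, the matching and book families, and the proof that there are no other large families.

## 3 APPROACH

### 3.1 Modeling

There are $p\ge3$ features. Feature $i$ takes values in $[0,1]$ with Lebesgue measure (*numerical*) or in a finite set with counting measure (*categorical*). Throughout, the joint density $w$ is continuous and strictly positive. We write $w_u$ for marginals and $w(\cdot\mid\cdot)$ for conditionals. Norms are those of $L^2(w)$ unless stated otherwise.

**Definition 1.** A function $f_u(x_u)$ is *pure* if it is orthogonal to every function of $x_v$ for every $v\subsetneq u$. Let $\mathcal H^j$ be the space of sums of pure functions with $|u|=j$, and let $\Pi_j$ be the orthogonal projection onto it.

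Since $w$ is bounded above and below, each square-integrable function of $x_t$ is a unique sum of pure functions $f_u$ with $u\subseteq t$, and [13, Lemma 3.1]

$$\sum_u\|f_u\|\le C\Big\|\sum_uf_u\Big\|.\tag{1}$$

Fix $2\le k\le p$, and put $\mathcal G_k=\mathcal H^0+\dots+\mathcal H^k$. For a regression function $F$, *joint learning* returns the projection $F^*$ of $F$ onto $\mathcal G_k$. *Sequential learning* projects the current residual onto $\mathcal H^0,\dots,\mathcal H^k$ in turn. Its final residual is $TF$, where $T=(I-\Pi_k)\cdots(I-\Pi_0)$. Since $TF=(F-F^*)+TF^*$, its excess risk over joint learning is $\|TF^*\|^2$.

**Definition 2.** The *worst-case relative excess risk* is

$$\Gamma_k^2=\sup_{0\ne F\in\mathcal G_k}\frac{\|TF\|^2}{\|F\|^2}.$$

**Definition 3.** A density is *conditionally additive* if, for every $i$,

$$w(x_i\mid x_{-i})=\sum_{j\ne i}a_{ij}(x_i,x_j)$$

for some functions $a_{ij}$. Every density on at most two features counts as conditionally additive.

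**Theorem 3.1.** *The following are equivalent:*

1. $\Gamma_k=0$;
2. *$\mathcal H^0,\dots,\mathcal H^k$ are mutually orthogonal;*
3. *every marginal on $q^*=\min(2k-1,p)$ features is conditionally additive.*

The proof is in Appendices A.1 and A.2. It remains to solve condition 3, which is a nonlinear system of equations for $w$.

### 3.2 Sequential Learning on Numerical Features

**Definition 4.** A *matching law* is a density

$$\prod_iw_i(x_i)\prod_{i<j}\bigl(1+\kappa_{ij}(x_i,x_j)\bigr),$$

where each $\kappa_{ij}$ has mean zero in each argument under the densities $w_i,w_j$, and $\kappa_{ij}\kappa_{il}\equiv0$ for distinct $i,j,l$. Here $\kappa_{ji}(x_j,x_i)=\kappa_{ij}(x_i,x_j)$.

Informally, each feature independently chooses at most one partner, and two features are coupled only if they choose each other. The conditionals are $w_i(1+\sum_j\kappa_{ij})$, so a matching law is conditionally additive. Its marginals are matching laws with the same kernels.

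**Definition 5.** For any $w$, put $\kappa_{ij}=w_{ij}/(w_iw_j)-1$. The *matching defect* is

$$D_k=\max_{i,j,l\text{ distinct}}\|\kappa_{ij}\kappa_{il}\|_\infty+\max_{|u|\le2k-1}\Big\|\frac{w_u}{\prod_{i\in u}w_i}-\prod_{\{i,j\}\subseteq u}(1+\kappa_{ij})\Big\|_\infty .$$

**Theorem 3.2.** *Suppose that all features are numerical.*

1. *$\Gamma_k=0$ if and only if $D_k=0$, that is, if and only if $w$ has the same marginals on $q^*$ features as some matching law.*
2. *There is $B=B(k)$ such that, if $r\ge B$ is an integer and $\|\log w\|_{C^r}\le M$, then*

$$c\,D_k^{1+B/r}\le\Gamma_k\le C\,D_k,\tag{2}$$

*where $c,C>0$ depend only on $p,k,r,M$.*

The proof is in Appendix A.3. Section 3.4 shows that a correction of order $1/r$ in the exponent is necessary.

**Remark 1.** If $w$ is real-analytic on a neighborhood of the cube, then $\kappa_{ij}\kappa_{il}\equiv0$ forces one factor to vanish identically. For $2k-1\ge p$, sequential learning is then optimal exactly when the features split into independent groups of size at most two.

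**Remark 2.** Two closed subspaces have the same Friedrichs angle as their orthogonal complements [3]. Hence $\Gamma_2=\|\Pi_1\Pi_2\|$, which cannot decrease when features are added. For pairwise models, the lower bound can therefore be applied to any single triple, with a constant independent of $p$.

### 3.3 Sequential Learning with Categorical Features

Let $w$ be conditionally additive. A value $x_i$ *depends on* $j$ if $a_{ij}(x_i,\cdot)$ is not constant. Join $i$ and $j$ if some value of $i$ depends on $j$. This is the usual conditional dependence graph, and its connected components are mutually independent. We call them *blocks*.

To *lift* a law of finite-valued *colors* $(C_i)$, partition the categories of each feature into color classes. Given the colors, draw the features independently from fixed laws $\nu_i(\cdot\mid C_i)$ on those classes. A lift is conditionally additive exactly when its color law is.

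**Definition 6.** Consider the following families, with parameters restricted so that the density is positive.

- **Matchings with split leaves.** Start from a matching law. A categorical feature with a single neighbor may be regarded as a pair of categorical features, provided that the neighbor is categorical and unsplit, and that the resulting triple is conditionally additive. Any number of leaves, including none, may be split.
- **Chains.** Lifts of Ising laws proportional to $\exp(\sum_{i\sim j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i)$ on a path or a cycle, with $\sigma_i=\pm1$ and $h_i=0$ except at the ends of a path.
- **Urns.** Lifts of laws proportional to $\prod_c\prod_{s=0}^{N_c-1}(g_c+s\theta)$, where $N_c$ counts the features of color $c$.
- **Books.** Features $1,2$ form the *spine*. The other features, called *pages*, are lifts of independent two-valued variables $\sigma_l$ with mean zero and variance one. The spine has two colors $l^+,l^-$ for each page and possibly a *spare* color $0$. For a probability vector $\pi$, put $\mu(l^\pm)=\pi_{l^\pm}(1+\alpha_{l^\pm}\sigma_l)$ and $\mu(0)=\pi_0$. Given the pages, the spine colors have law
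$$\mu(c)\bigl[(1-\theta)\mu(c')+\theta\mathbf 1_{c=c'}\bigr],\qquad 0<|\theta|<1.\tag{3}$$
These colors are lifted, except that when both are spare, any fixed coupling of $\nu_1(\cdot\mid0)$ and $\nu_2(\cdot\mid0)$ may be used. Whenever $\{c,c'\}=\{l^+,l^-\}$, we require
$$\alpha_c+\alpha_{c'}=\mathbb E\sigma_l^3,\qquad \pi_c\alpha_c(\alpha_{c'}-\alpha_c)=\frac{\theta}{1-\theta}.\tag{4}$$

**Theorem 3.3.** *A density is conditionally additive if and only if it is a product of blocks, each of which belongs to a family in Definition 6 or is a conditionally additive law of three or four categorical features.*

The proof is in Appendix B. By Theorem 3.1, sequential learning is optimal exactly when every marginal on $q^*$ features has this form. In particular, every triple containing a numerical feature must then follow a matching law.

### 3.4 Analysis and Discussion

**Weak dependence.** Let $w\propto\exp(\rho\sum_{i<j}J_{ij}x_ix_j)$, where some feature has two nonzero couplings. Then $\kappa_{ij}=\rho J_{ij}(x_i-\frac12)(x_j-\frac12)+O(\rho^2)$, and the second term of $D_k$ is $O(\rho^2)$. Thus $D_k\asymp\rho^2$, and (2) gives $\Gamma_k^2=|\rho|^{4+o(1)}$ as $\rho\to0$.

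**Dependence without loss.** Choose nonzero smooth functions $\phi_{ij}$ with integral zero and $|\phi_{ij}|<1$, whose supports are disjoint for fixed $i$ and different $j$. Under $w=\prod_{i<j}(1+\phi_{ij}(x_i)\phi_{ji}(x_j))$, every pair of features is dependent, yet $\Gamma_k=0$ for every $k$.

**Sharpness.** Let $\phi\ne0$ be smooth and supported in $(0,1)$, with integral zero and $|\phi|<1$. The density $1+\prod_{i\le2k-1}\phi(x_i)$ shows that $2k-1$ cannot be lowered.

For $p=3$ and $w=1+h^r\prod_i\phi(x_i/h)$, the $C^r$ norm of $\log w$ stays bounded as $h\to0$. The pair marginals are uniform, $D_2\asymp h^r$, and $\|\Pi_1\Pi_2\|\asymp h^{r+3/2}$. Hence $\Gamma_2\asymp D_2^{1+3/(2r)}$.

**Categorical examples.** Books exist with any number $R$ of pages. Take fair signs $\sigma_l$, $\pi_c=1/(2R)$, $\alpha_{l^\pm}=\pm\alpha$ with $0<\alpha<1/2$, and $\theta/(1-\theta)=-\alpha^2/R$.

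Exceptions with four features also exist. For four signs, put $e=\sigma_1(a\sigma_2+b\sigma_3+c\sigma_4)$, where $a,b,c$ are distinct, positive and have sum below one. Give a configuration weight $(1+e)/(1-e)$ if $\prod_i\sigma_i=1$, and weight $1$ otherwise. Each conditional mean is linear with slopes $a,b,c$, so this law lies in none of the four families.

**Limitations.** We do not parametrize the small exceptional blocks or the triples allowed in split leaves. We also do not treat vanishing densities, unbounded domains or sampling error.

## CONCLUSION

For smooth numerical features, an explicit defect determines the worst-case advantage of joint learning, up to an arbitrarily small correction in the exponent. The advantage disappears only under matching dependence. With categorical features it can also disappear through cancellation, and the large blocks on which this happens are now classified.

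## A PROOFS OF THEOREMS 3.1 AND 3.2

Inequality (1) holds for both feature types. Indeed, take a maximal index $u$ in the sum and average out $x_{-u}$ under the reference measure. This bounded operation gives $f_u$ plus functions orthogonal to $f_u$, which bounds $\|f_u\|$. Subtract $f_u$ and repeat.

We treat two settings together.

- In the *exact setting*, $\Gamma_k=0$, and *negligible* means zero.
- In the *smooth setting* of Theorem 3.2(2), *negligible* means at most $C\Gamma_k^{1-B'/r}$, uniformly in all arguments. The number $B'$ depends only on $k$ and may increase from step to step. The number of steps depends only on $k$.

### A.1 Reduction to Conditional Densities

**Lemma A.1.** *Suppose $\|F\|_{C^r}\le C$ on $[0,1]^q$, and $|\int F\prod_j\phi_j(x_j)\,dx|\le\delta$ whenever all $|\phi_j|\le1$. Then $\|F\|_\infty\le C'\delta^{r/(r+q)}$.*

*Proof.* At any point, take a product of one-sided kernels of width $h\le1/2$ that reproduce polynomials of degree less than $r$. Taylor's formula gives $|F(x)|\le C'(h^r+\delta h^{-q})$. Optimize over $h$. ∎

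**Lemma A.2.** *Let $\gamma=\max_{j<l\le k}\|\Pi_j\Pi_l\|$. Then $\gamma/C\le\Gamma_k\le C\gamma$.*

*Proof.* Let $F\in\mathcal H^l$ have norm one. The stages before $l$ change its residual by at most $C\gamma$, and stage $l$ removes $F$. So $\|TF\|\le C\gamma$, and (1) gives the upper bound.

Conversely, write $F=\sum_j\hat F_j+TF$, where $\hat F_j=\Pi_j(F-\sum_{i<j}\hat F_i)$. By (1), $\|\hat F_j\|\le C\Gamma_k$ for $j<l$. Hence $\|\Pi_jF\|\le C\Gamma_k$. ∎

Let $\varepsilon_q$ be the largest absolute mixed second difference of $w(x_i\mid x_t)$ in two coordinates of $x_t$, over all $i\notin t$ with $|t|\le q-1$. Thus $\varepsilon_2=0$, and each such conditional is uniformly within $C\varepsilon_q$ of its additive expansion about a base point.

**Lemma A.3.** *We have $\Gamma_k\le C\varepsilon_{q^*}$. In both settings, $\varepsilon_{q^*}$ is negligible.*

*Proof.* We first show that if $h_v$ is pure, $|u|<|v|$ and $|u\cup v|\le q$, then

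$$|\langle f_u,h_v\rangle|\le C\varepsilon_q\|f_u\|\|h_v\|.\tag{5}$$

To compute $\mathbb E[f_u\mid X_v]$, write $w(x_{u\setminus v}\mid x_v)$ as a product of $|u\setminus v|$ one-feature conditionals. Replace each by its additive expansion, at a total cost of $C\varepsilon_q\|f_u\|$. After we expand and integrate, each term involves at most $|u\cap v|+|u\setminus v|=|u|$ coordinates of $v$. It is therefore orthogonal to $h_v$. This proves (5), and the first claim follows from (1) and Lemma A.2.

For the second claim, suppose $3\le q\le q^*$ and $\varepsilon_{q-1}$ is negligible. Take $|t|=q-1$, $i\notin t$ and $|g|\le1$. Write the pure decomposition of $\mathbb E[g(X_i)\mid X_t]$ as $G_0+G'+G_t$. Here $G_0$ collects orders zero and one, $G_t$ is the component indexed by $t$, and $G'$ is the rest. Since $\|G'\|^2=\langle g-G_0,G'\rangle$, (5) gives $\|G'\|\le C\varepsilon_{q-1}$.

Split $t=u\sqcup v$ with $|v|=\min(k,|t|)$, so that $|u|+1<|v|$. For $|f(x_u)|\le1$, the function $h=\mathbb E[G_tf\mid X_v]$ is pure, because $G_t$ is. Moreover,

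$$\|h\|^2=\langle(g-G_0)f,h\rangle-\langle G'f,h\rangle.$$

The function $(g-G_0)f$ has order at most $|u|+1$, so $\|h\|\le C(\gamma+\varepsilon_{q-1})$. Consequently, $\int G_tw_t\prod_{j\in t}\phi_j$ is negligible whenever all $|\phi_j|\le1$.

In the exact setting, this gives $G_t=G'=0$ for every $g$, so $\varepsilon_q=0$.

In the smooth setting, $1/w_t$ has a $C^r$ periodic extension to a larger cube. For $r>q$, its Fourier coefficients have bounded absolute sum. Hence $\int G_t\prod_j\phi_j$ is also negligible. Now center $w(x_i\mid x_t)$ in any two coordinates of $t$ under Lebesgue measure. This removes the contribution of $G_0$, so the result has negligible integrals against all bounded products. By Lemma A.1 it is uniformly negligible, and so are its mixed differences. ∎

### A.2 Two Features at a Time

Work in a conditionally additive law. Write $x,y$ for features $1,2$ and $z$ for the others. Fix a base point $z_0$, and set

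$$m_z(x)=\frac{w(x\mid z)}{w(x\mid z_0)},\qquad n_z(y)=\frac{w(y\mid z)}{w(y\mid z_0)},\qquad K(x,y)=\frac{w(x,y\mid z_0)}{w(x\mid z_0)\,w(y\mid z_0)}.$$

When this notation is in use, integrals and inner products in $x$ and $y$ are taken under $w(x\mid z_0)$ and $w(y\mid z_0)$. We usually omit the subscript $z$, and write $\dot m=m-1$, $\dot n=n-1$ and $\xi=(\dot m,\dot n)$.

Let $A$ be the operator with kernel $K-1$, from mean-zero functions of $y$ to mean-zero functions of $x$. It is compact, and $\|A\|<1$ because $K$ is bounded below. Define

$$\mathcal A(f,g)=(Ag,A^*f),\qquad J_mf=\frac fm-\int\frac fm,\qquad\mathcal J=J_m\oplus J_n.$$

On mean-zero functions, $\mathcal A$ and $\mathcal J$ are self-adjoint and $\mathcal J\ge cI$.

Conditional additivity gives functions $b_z,d_z$, additive in $z$, with

$$\frac{w(x\mid y,z)}{w(x\mid z_0)}=K+b(x),\qquad\frac{w(y\mid x,z)}{w(y\mid z_0)}=K+d(y).\tag{6}$$

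The two factorizations of $w(x,y\mid z)$ give

$$n\,(K+b)=m\,(K+d).\tag{7}$$

Integrating (7) in each variable gives

$$\xi=(b,d)+\mathcal A\xi.\tag{8}$$

Dividing (7) by $mn$ and centering in both variables gives $J_mA=AJ_n$. Together with its adjoint, this reads

$$\mathcal J\mathcal A=\mathcal A\mathcal J.\tag{9}$$

In an arbitrary marginal on at most $q$ features, define $b$ and $d$ by (6) at one fixed value of the other variable. Then (6)–(8) hold uniformly up to $C\varepsilon_q$, and (9) holds in operator norm up to $C\varepsilon_q$.

*Proof of Theorem 3.1.* By (8), $\xi_z=(I-\mathcal A)^{-1}(b_z,d_z)$ is additive in $z$. So conditional additivity passes to marginals, and condition 3 is equivalent to $\varepsilon_{q^*}=0$. Apply Lemmas A.2 and A.3. ∎

### A.3 Numerical Features

Say that feature $2$ is *ignorable for* $1$ if $A\dot n_z=0$ for all $z$. By (6) and (8), this means that $w(x\mid y,z)-w(x\mid z)$ does not depend on $z$. The notion is therefore independent of the base point. A feature is *ignorable* if it is ignorable for every other feature.

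**Lemma A.4.** *In a conditionally additive law, every numerical feature is ignorable.*

*Proof.* Let feature $2$ be numerical. By (9), $J_n$ commutes with the compact operator $A^*A$. So the closure of the range of $A^*$ has a basis of common eigenfunctions $g$. These lie in the range of $A^*$ and are therefore continuous. Each satisfies

$$g/n-\int g/n=\lambda g,\qquad\lambda>0.$$

A continuous mean-zero function on an interval has a zero. Evaluating there gives $\int g/n=0$. Thus $g=\lambda ng$, and $\langle g,\dot n\rangle=0$. It follows that $A\dot n=0$. ∎

The next lemma makes this argument quantitative without assuming any gap in the spectrum.

**Lemma A.5.** *In the smooth setting, in every marginal on at most $q$ features, $\|A\dot n\|_\infty\le C\varepsilon_q^{1-4/r}$.*

*Proof.* Put $\varepsilon=\varepsilon_q$. We may assume $0<\varepsilon<1/2$. Piecewise Taylor expansion of $K$ on $j$ intervals approximates $A$ within $Cj^{-r}$ by an operator of rank $O(j)$. Hence at most $N=\lceil C\varepsilon^{-1/r}\rceil$ eigenvalues of $\mathcal A$ have modulus at least $\varepsilon$.

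Fix $\tau\in[\varepsilon,1]$. The interval $[\tau,2\tau]$ contains a spectral gap of length at least $\tau/(N+1)$. Let $P$ be the spectral projection above this gap. Following Davis and Kahan [2], put $Y=(I-P)\mathcal JP$ and $Z=Y\mathcal A-\mathcal AY$. The approximate form of (9) gives $\|Z\|\le C\varepsilon$. Also,

$$Y=\int_0^\infty e^{s\mathcal A}Ze^{-s\mathcal A}\,ds,\qquad\text{so}\qquad\|Y\|\le C\varepsilon N/\tau.$$

Diagonalize $P\mathcal JP$ on the range of $P$. This gives an orthonormal basis of at most $N$ vectors $e=(f,g)$, each satisfying $\|\mathcal Je-\lambda e\|\le C\varepsilon N/\tau$ for some $|\lambda|\le C$.

Each $\tau e$ is the image under $\mathcal A$ of a vector of norm at most one, so its $C^r$ norm is bounded. Lemma A.1 now gives

$$\tau\|\mathcal Je-\lambda e\|_\infty\le\delta:=C(\varepsilon N)^{r/(r+1)}.$$

Evaluate the first coordinate at a zero of $f$ and the second at a zero of $g$. We obtain $|\int f/m|\le\delta/\tau$ and $|\int g/n|\le\delta/\tau$. Since $\langle\mathcal J\xi,e\rangle=-\int f/m-\int g/n$, it follows that

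$$\|P\mathcal J\xi\|\le2\sqrt N\,\delta/\tau.$$

The same argument applies to $-\mathcal A$. Eigenvalues with modulus in $[2\tau,4\tau]$ therefore contribute at most $C\sqrt N\delta$ to $\|\mathcal A\mathcal J\xi\|$. Summing over $\tau=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives

$$\|\mathcal A\mathcal J\xi\|\le C\varepsilon+C\sqrt N\,\delta\log(1/\varepsilon)\le C\varepsilon^{1-3/r}.$$

Approximate commutation and $\mathcal J\ge cI$ give the same bound for $\|\mathcal A\xi\|$. Apply Lemma A.1 once more. ∎

*Proof of Theorem 3.2.* For $i\notin t$ and $|t|<q^*$, the definition of $D_k$ gives

$$w(x_i\mid x_t)=w_i\prod_{l\in t}(1+\kappa_{il})+O(D_k)=w_i\Big(1+\sum_{l\in t}\kappa_{il}\Big)+O(D_k).$$

So $\varepsilon_{q^*}\le CD_k$, and $\Gamma_k\le CD_k$ by Lemma A.3. This step needs no smoothness.

It remains to show that $D_k$ is negligible in both settings. By Lemmas A.3–A.5, deleting one conditioning feature changes the increments of $w(x_i\mid x_t)$ in the remaining ones negligibly. Deleting all but $l$ shows that the increments in $x_l$ are those of $w_i\kappa_{il}$, up to a negligible error. Hence

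$$w(x_i\mid x_t)-w_i\Big(1+\sum_{l\in t}\kappa_{il}\Big)\tag{10}$$

has negligible oscillation in $x_t$. Its mean under $w_t$ is zero, so it is negligible.

For three features, this says that $w_{123}/(w_1w_2w_3)$ is negligibly far from $(1+\kappa_{23})(1+\kappa_{12}+\kappa_{13})$. Compare this expression with its two permutations. The three products

$$\kappa_{12}\kappa_{13},\qquad\kappa_{12}\kappa_{23},\qquad\kappa_{13}\kappa_{23}$$

then differ pairwise by at most a negligible number $\delta$.

Wherever $|\kappa_{12}\kappa_{13}|>10\delta$, dividing the second product by the third gives $\kappa_{12}/\kappa_{13}\in[9/11,11/9]$. Suppose $|\kappa_{12}\kappa_{13}|>20\delta$ at some point. The continuous function $\kappa_{12}(x_1,\cdot)$ has mean zero, so we can move $x_2$ to halve its value. The product is still above $10\delta$ in modulus, but the ratio is now at most $11/18$. This is a contradiction.

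So all products $\kappa_{ij}\kappa_{il}$ are negligible, and we may replace $1+\sum_l\kappa_{il}$ in (10) by $\prod_l(1+\kappa_{il})$. The chain rule then shows that the second term of $D_k$ is negligible.

In the exact setting, $D_k=0$. In the smooth setting, $D_k\le C\Gamma_k^{1-B'/r}$, which gives (2) for a suitable $B\ge2B'$. ∎

## B PROOF OF THEOREM 3.3

We use two standard facts [1]. A positive density is determined by its full conditionals. If its conditional dependence graph has no triangles, it factors over the vertices and edges.

### B.1 The Structure of an Edge

Let $w$ be conditionally additive, and use the notation of Appendix A.2 for an edge $12$. A value $y$ depends on $1$ exactly when $K(\cdot,y)\not\equiv1$.

Let $V_l$ be the set of vectors $\xi_z$ for which $z$ differs from $z_0$ only in feature $l$. Every $\xi_z$ is a sum of such vectors. By (8), $V_l\ne\{0\}$ exactly when $l$ is adjacent to $1$ or $2$. We then call $l$ an *outside neighbor* of the edge.

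Take $\xi\in V_l$ and $\xi'\in V_{l'}$ with $l\ne l'$. Apply (7) to both changes made together, subtract the identities for the separate changes, and use (8). This gives

$$\dot m\otimes A^*\dot m'+\dot m'\otimes A^*\dot m=A\dot n\otimes\dot n'+A\dot n'\otimes\dot n.\tag{11}$$

Call an edge *weak* if each end is ignorable for the other, *strong* if neither is, and *one-sided* otherwise.

**Lemma B.1.** *Suppose $\mathcal A\xi_z=\theta\xi_z$ for all $z$, where $|\theta|<1$. Let the color of $x$ be the function $z\mapsto m_z(x)$, and let the color of $y$ be $z\mapsto n_z(y)$. Call the constant function $1$ the spare color. Then $K=1-\theta$ where the colors differ, and $K$ is constant on each cell with a common non-spare color.*

*Proof.* By (8), $(b,d)=(1-\theta)\xi$. So (7) becomes $(K-1+\theta)(n-m)=0$, which proves the first claim.

Let $S\times S'$ be the cell of a color $c$. If $S$ or $S'$ is null, continuity gives $K=1-\theta$ on the cell. So assume that both have positive measure. We have

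$$\int_{S'}(K-1+\theta)\,dy=\theta\quad(x\in S),\qquad\int_S(K-1+\theta)\,dx=\theta\quad(y\in S').\tag{12}$$

If $c$ is not spare, it changes when some single feature $l$ varies from $z_0$. On the cell, the conditional density of that feature has the form

$$\omega(x_l)\,\frac{K+e(x_l)}{K+\bar e}.$$

Here $\omega$ is a positive density, $e=(1-\theta)(c-1)$ is not constant, and $\bar e$ is the mean of $e$ under $\omega$. Hence $1/(K+\bar e)$ is additive on the cell.

For $x,x'\in S$, the difference $K(x,\cdot)-K(x',\cdot)$ therefore has constant sign on $S'$. Its integral is zero by (12), so it vanishes. The same argument applies in $y$. ∎

**Lemma B.2.**

1. *If some value of $2$ does not depend on $1$, then $2$ is ignorable for $1$.*
2. *If $12$ is weak, a value of $2$ that depends on $1$ depends on nothing else. Moreover, $2$ is ignorable.*
3. *Suppose $12$ is one-sided, with $2$ ignorable for $1$. Then $1$ has exactly one other neighbor, say $3$, and $23$ is an edge that is not weak. A value of $2$ that depends on $1$ depends on no feature outside $\{1,3\}$.*
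4. *If $12$ is strong, then $\mathcal AV_l\ne\{0\}$ for every outside neighbor $l$.*

*Proof.* (1) For such a value $y$, we have $K(\cdot,y)=1$ and $w(x\mid y,z)=w(x\mid z)$. So $b=\dot m$, and $A\dot n=0$.

(2) Lemma B.1 and (12), with $\theta=0$, give $K=1$ outside the spare cell. A value $y$ that depends on $1$ is thus spare, and $d_z(y)=0$ for all $z$. Such a value exists, so part 1 shows that $2$ is ignorable.

(3) After relabeling, some $\xi\in V_3$ has $A^*\dot m\ne0$. Let $\xi'\in V_l$ with $l\ne3$. The right side of (11) vanishes. This forces $\dot m'$ to be a multiple of $\dot m$, and then to be zero. So $b'=0$ and $d'=\dot n'$, and (7) gives $(K-1)d'=0$. Thus $l$ is not adjacent to $1$, and no value of $2$ depends on both $1$ and $l$.

For $\xi$ itself, $b=\dot m\ne0$, so $3$ is adjacent to $1$. Also $Ad=-AA^*\dot m\ne0$, so some value of $2$ depends on both $1$ and $3$. By part 2, the edge $23$ is not weak.

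(4) Suppose $\mathcal AV_l=\{0\}$, and let $\xi'\in V_l$. For some $j\ne l$, there is $\xi\in V_j$ with $A^*\dot m\ne0$. Pairing (11) with $\dot m'$ gives $\|\dot m'\|^2A^*\dot m=0$. So $\dot m'=0$, and symmetrically $\dot n'=0$. Hence $V_l=\{0\}$. ∎

**Lemma B.3.** *Suppose a strong edge between categorical features has at least three outside neighbors. Then $\mathcal A\xi_z=\theta\xi_z$ for all $z$, for some $\theta$ with $0<|\theta|<1$.*

*Proof.* Write $f\cdot g=f\otimes g+g\otimes f$. Up to a constant, this is multiplication of linear forms in a polynomial ring, so we may cancel nonzero factors and form ratios. Identity (11) reads

$$(\dot m\cdot\dot m')A=A(\dot n\cdot\dot n').\tag{13}$$

By Lemma B.2(4), we can choose $\xi_l\in V_l$ with $\mathcal A\xi_l\ne0$ for three indices $l=3,4,5$.

Suppose $A^*\dot m_3=0$. For the pair $(\xi_3,\xi_l)$, the two sides of (13) have orthogonal ranges, so both vanish. Hence $A\dot n_3\cdot A\dot n_l=0$, which gives $A\dot n_4=A\dot n_5=0$. The symmetric argument, starting from $A\dot n_4=0$, gives $A^*\dot m_5=0$. This contradicts $\mathcal A\xi_5\ne0$. By symmetry, all the vectors $A^*\dot m_l$ and $A\dot n_l$ are nonzero.

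Choose an eigenspace of $AA^*$, with eigenvalue $\lambda>0$, onto which $\dot m_3$ has nonzero projection. Write each $\dot m$ as $f+g$, with $f$ in this eigenspace and $g$ orthogonal to it. By (13), $\dot m\cdot\dot m'$ commutes with $AA^*$, so

$$f\cdot g'+f'\cdot g=0.$$

It follows that $f_4,f_5\ne0$. The three ratios $g_l/f_l$ have pairwise sums zero, so they vanish. Pairing any element of any $V_j$ with one of the $\xi_l$ from a different feature now gives $g=0$. Thus $AA^*\dot m=\lambda\dot m$ for all $z$. Symmetrically, $A^*A\dot n=\lambda'\dot n$ for all $z$, for some $\lambda'>0$.

Multiplying (13) on the right by $A^*$ gives $\lambda\,\dot m\cdot\dot m'=A\dot n\cdot A\dot n'$. The three ratios $A\dot n_l/\dot m_l$ have pairwise products $\lambda$, so they all equal one number $\theta=\pm\sqrt\lambda$. Pairing as before gives $A\dot n=\theta\dot m$ for all $z$. Applying $AA^*$ gives $\lambda'=\lambda$, and applying $A^*$ then gives $A^*\dot m=\theta\dot n$. ∎

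Call such an edge an *urn edge*. On it, $b$ and $d$ vanish together, so every outside neighbor is adjacent to both ends. By (12), each color $c$ has the same base probability $\pi_c$ at both ends. Outside the spare cell, for colors $c,c'$,

$$K=1-\theta+\theta\,\mathbf 1_{c=c'}/\pi_c.\tag{14}$$

**Lemma B.4.** *Every edge at a numerical feature is weak.*

*Proof.* Let feature $3$ be numerical. By Lemma A.4, we need only show that feature $1$ is ignorable for it. By additivity, it suffices to vary one further feature, say $2$, with all the others fixed. We may therefore work in a triple $(x,y,z)$ with $z=x_3$.

Since $3$ is ignorable, (6)–(8) also hold with the marginal law of $(x,y)$ in place of the base law. Use this base, and write

$$w(z\mid x,y)/w(z)=1+f_z(x)+g_z(y),$$

with $f_z,g_z$ centered. Both are continuous in $z$ and average to zero over $z$. Integrating the identity $K(1+f+g)=n(K+b)=m(K+d)$ in each variable gives

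$$n=1+g+A^*f,\qquad nb=K(f-A^*f),\qquad b=(I-AA^*)f,\qquad md=K(g-Ag).$$

The claim to be proved is that $A^*f_z=0$ for all $z$.

Suppose $A^*f\ne0$ at some $z$, and use primes for another value $z'$. We have $\langle b,f'\rangle=\langle b',f\rangle$, and

$$\frac{\langle b',f\rangle}{n(y)}=\int\frac{bb'}K\,dx=\frac{\langle b,f'\rangle}{n'(y)}.$$

If $\langle b,f'\rangle\ne0$, then $n'=n$. In that case $b'(f-A^*f)=b(f'-A^*f')$. Centering in $y$ gives $b'=sb$ for some scalar $s$, and hence $f'=sf$.

Now $g'$, $m'$ and $d'$ are affine in $s$. The identity $m'd'=K(g'-Ag')$ is quadratic in $s$, with leading coefficient $-b\otimes A^*b\ne0$. So $s$ has at most two possible values.

The continuous function $z'\mapsto\langle b,f_{z'}\rangle$ thus takes finitely many values on an interval, and is constant. But it is positive at $z$ and has mean zero, a contradiction. ∎

### B.2 Necessity

*Proof of Theorem 3.3, necessity.* Consider one block.

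**Case 1: the block has an ignorable feature.** Let $a$ be ignorable. A weak edge at $a$ leads to another ignorable feature, by Lemma B.2(2). Any other edge $ai$ is one-sided. By Lemma B.2(3), the neighbors of $i$ are $a$ and some $j$, and $aj$ is an edge that is not weak. Applying the lemma again, the neighbors of $j$ are $a$ and $i$.

So the block consists of ignorable features joined by weak edges, together with pendant triangles. By Lemma B.4, all three features of a pendant triangle are categorical.

Merge each pendant pair $(i,j)$ into one leaf. The merged law is conditionally additive, and we claim that all its edges are weak. Only the new edges need checking. Take the leaf as feature $1$ and $a$ as feature $2$, so that $b=0$. If $a$ has no other neighbor, there is nothing to prove. Otherwise, Lemma B.2(3) provides a value of $a$ that does not depend on the leaf. Lemma B.2(1) then gives $A\dot n=0$, so $\dot m=0$ and the edge is weak.

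Put $\kappa_{ij}=K_{ij}-1$ on each edge of the merged law. This kernel is supported on spare values, where the base densities equal the marginal densities. So it has mean zero in each argument under the marginals. By Lemma B.2(2), $\kappa_{ij}\kappa_{il}=0$, and the full conditionals are $w_i(1+\sum_j\kappa_{ij})$. The merged law is therefore a matching law. Each pendant triple is conditionally additive, being a marginal of $w$.

From now on, no feature is ignorable. All features are then categorical, no edge is weak, and there are at least three features. Blocks of size three or four are allowed by the theorem, so assume that there are at least five.

**Case 2: some feature $i$ has degree at least three.** We first find an urn edge.

If $\deg i\ge4$, choose a neighbor for which $i$ is not ignorable. By Lemma B.2(3), that edge is strong. If $\deg i=3$, some neighbor $j$ is adjacent to a feature that is neither $i$ nor a neighbor of $i$. The edge $ij$ is then strong, because a one-sided edge has an end of degree two that lies in a triangle. In both cases, the edge has at least three outside neighbors.

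Call this urn edge $12$. Both of its ends have degree at least four.

*Case 2a: some outside neighbor $l$ has degree at least three.* Then $1l$ is strong and is an urn edge. So $l$ is adjacent to all the other neighbors of $1$. These now also have degree at least three, and the same reasoning applies to them. The block is therefore complete, and every edge is an urn edge, with parameter $\theta_{ij}=\theta_{ji}$.

Let $A_{ij}$ be the operator with kernel $a_{ij}$, acting on vectors with sum zero. The relation $Ad=\theta b$ reads

$$A_{ij}A_{jl}=\theta_{ij}A_{il}\qquad(i,j,l\text{ distinct}).\tag{15}$$

So the range $R_i$ of $A_{ij}$ does not depend on $j$.

For the edge $12$, the range of $A_{13}$ is spanned, in relative densities, by functions $b$ that depend only on color. The same is then true of the range of $A_{12}$, and symmetrically of $A_{21}$. Hence (14) also holds on the spare cell, and

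$$R_1=\Big\{\sum_cs_c\,\nu_1(\cdot\mid c):\ \sum_cs_c=0\Big\},$$

where $\nu_1(\cdot\mid c)$ is the base law conditioned on color $c$. These laws are the normalized positive parts of the nonzero elements of $R_1$ with minimal support. The color classes of a feature, and the laws within them, therefore do not depend on the edge.

Label the colors of each feature $j$ through the edge $1j$. On color totals, $A_{1j}=A_{j1}=\theta_{1j}I$. For distinct $j,l\ne1$, (15) gives first $A_{jl}=\theta_{1l}I$ and then $\theta_{1l}^2=\theta_{jl}\theta_{1j}$. Exchanging $j$ and $l$ shows that $\theta_{1l}^3=\theta_{1j}^3$. So every $A_{ij}$ equals $\theta I$ for a single $\theta$. For $x_i$ of color $c$, it follows that

$$w(x_i\mid x_{-i})=\nu_i(x_i\mid c)\bigl(g_{ic}+\theta\,\#\{j\ne i:C_j=c\}\bigr).$$

Evaluating (14) at the base point of the edge $1i$ gives $g_{ic}=g_{1c}$. These are the full conditionals of an urn.

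*Case 2b: every outside neighbor has degree two.* The block then consists of the spine $1,2$ and at least three pages. By (7) and (14), the spine has the law described in (3), where $\mu$ is the conditional color distribution of either end.

The edge $1l$ to a page has at least three outside neighbors, but it is not an urn edge, because pages are not adjacent. So it is one-sided. By Lemma B.2(3), each non-spare color depends on exactly one page.

The pages are independent. To see this, fix a page $l$ and choose $x,y$ with colors belonging to another page. Then $w(x,y\mid z)$ does not involve $x_l$. So $w(x_l\mid z_{-l})=w(x_l\mid x,y,z_{-l})$, and the right side does not involve the other pages.

Now redefine $\pi_c=\mathbb E\mu(c)$. For the colors of page $l$, write $\mu(c)=\pi_c(1+h_c(x_l))$. The $h_c$ are nonzero and have mean zero, and $\sum_c\pi_ch_c=0$.

The relative conditional density of $x_l$ is $1$ if neither spine color belongs to page $l$. It is $1+h_c$ if exactly one spine feature has a color $c$ of that page. By additivity, it is $1+h_c+h_{c'}$ if both do. With $\tau_c=\theta/((1-\theta)\pi_c)$, Bayes' rule gives

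$$\begin{aligned}(1+h_c)(1+h_c+\tau_c)&\propto1+2h_c,\\ (1+h_c)(1+h_{c'})&\propto1+h_c+h_{c'}\qquad(c\ne c').\end{aligned}\tag{16}$$

The first relation is quadratic, so $h_c$ takes exactly two values, both nonzero. The second says that $h_ch_{c'}=g(1+h_c+h_{c'})$ for a constant $g>-1$, and necessarily $g\ne0$. Then $(h_c-g)(h_{c'}-g)=g+g^2\ne0$, so $h_c$ and $h_{c'}$ determine each other.

Thus $h_c=\alpha_c\sigma_l$ for a single standardized two-valued variable $\sigma_l$. It satisfies $\sigma_l^2=1+\omega\sigma_l$, where $\omega=\mathbb E\sigma_l^3$. Comparing coefficients, (16) is equivalent to

$$\tau_c=\alpha_c(\omega-2\alpha_c),\qquad\alpha_c+\alpha_{c'}=\omega.$$

If the page had one color or at least three, all its $\alpha_c$ would be equal. This would contradict $\sum_c\pi_c\alpha_c=0$. So it has exactly two colors, and (4) holds. The block is a book.

**Case 3: all degrees are at most two.** The block is a path or a cycle without triangles, so all its edges are strong.

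Take consecutive features $1,2,3$. For the edge $12$, choose $\xi\in V_3$ with $\mathcal A\xi\ne0$. Here $b=0$ and $\dot m=A\dot n$, so $\dot m\ne0$. Identity (7) becomes $K(n-m)=md$. Since $m$ is not constant, $d$ has no zeros, and

$$K(x,y)=\frac{m(x)\,d(y)}{n(y)-m(x)}.$$

By positivity, every value $s$ of $m$ lies in the interval $(\max_{d<0}n,\ \min_{d>0}n)$. Since $\int K\,dy=1$ and $\int d\,dy=0$, it also solves

$$\int\frac{n\,|d|}{|n-s|}\,dy=1.$$

The left side is strictly convex on that interval, so $m$ takes exactly two values. Hence $K_{12}$ depends on $x_1$ only through a binary statistic.

The equation $\int K\,dx=1$ expresses $d(y)$ in terms of $n(y)$. So $K_{12}$ depends on $x_2$ only through $n(x_2)$. Now $w$ is a product of one-feature factors and the kernels $K_{ij}$. Therefore $n(x_2)$ is proportional to $K_{23}(x_2,x_3)/K_{23}(x_2,x_3^0)$, where $x_3^0$ is the base value.

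Every feature $i$ is the start of a path $i,j,l$. The first conclusion shows that $K_{ij}$ depends on $x_i$ only through a binary statistic $\sigma_i$. The second shows that the other edge at $i$, if there is one, depends on $x_i$ only through the same statistic. The block is thus a lifted Ising law with nonzero couplings.

At a vertex of degree two, the conditional mean is $\tanh(h+J\sigma'+J'\sigma'')$. It is additive exactly when

$$\tanh(h+a)+\tanh(h-a)=\frac{2\sinh2h}{\cosh2h+\cosh2a}$$

takes the same value at $a=J+J'$ and $a=J-J'$. Since $JJ'\ne0$, this means $h=0$. The block is a chain. ∎

### B.3 Sufficiency

*Proof of Theorem 3.3, sufficiency.* Independent products preserve conditional additivity, so it suffices to check each family.

Matching laws were checked in Section 3.2. After a leaf is split, its kernel is additive in its two parts, because the triple is conditionally additive. The full conditional of each part is its conditional within that triple.

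For chains, use the last display of Case 3. For urns, the conditional probability of color $c$ is proportional to $g_c+\theta\,\#\{j\ne i:C_j=c\}$, with a constant normalizer.

For books, (4) implies that $\mu$ sums to one. The spine conditionals are additive because $\mu$ is additive in the pages, and because the conditional density of a spare value does not involve the pages. Finally, (4) implies (16), which says that the page conditionals are additive. ∎
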